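# Approximating Neural Hilbert Ladders with One Variance Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Hilbert ladders (NHLs), introduced by Chen (2024), describe the functions computed by multi-layer neural networks (NNs) of unlimited width. The central theorem linking the two models states that an $L$-level NHL can be approximated by an $L$-layer NN of width $m$, with normalized squared error at most $(L-1)^2/m$. We give a short, self-contained proof that applies the formula for the variance of a sample mean once per layer. The proof also strengthens the theorem in two ways. First, the factor $(L-1)^2/m$ becomes $m^{-1}+\dots+m^{-(L-1)}$, which is below $1/(m-1)$ at every depth when $m\ge2$. Second, the measures in the ladder only need finite second moments instead of bounded supports.

## 1. Introduction

A function space for NNs of unlimited width is most useful when its members can be brought back to finite width at a known cost. For two-layer NNs, this takes a few lines: one writes the function as an expectation, averages $m$ samples and computes a variance (Pisier, 1981; Barron, 1993).

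For deeper NNs, Chen (2024) built spaces $\mathcal F^{(L)}_p$ and complexity measures $\mathscr C^{(L)}_p$ from chains of reproducing kernel Hilbert spaces (RKHSs), and proved that they correspond to $L$-layer NNs. That every NN lies in these spaces is nearly immediate. The substantial direction is the approximation theorem (Theorem 9 of that work). Let the activation be $J$-Lipschitz and vanish at $0$, and let the input distribution $\nu$ have second moment $M_\nu$. Then each $f\in\mathcal F^{(L)}_\infty$ admits an $L$-layer NN $f_m$ of width $m$ with

$$
\|f_m-f\|_{L^2(\nu)}^2\le \frac{(L-1)^2}{m}\,J^{2L-2}M_\nu\,\mathscr C^{(L)}_\infty(f)^2. \tag{1}
$$

The proof follows the errors of individual neurons through several pages of conditional estimates. As Chen points out, it requires $p=\infty$ when the activation is general. This raises two questions:

- *Can the two-layer variance computation prove the multi-layer theorem?*
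- *Are the factor $(L-1)^2$ and the restriction to $p=\infty$ needed?*

We answer both with a proof that has the following properties:

i. *One identity*: the same variance computation handles every layer, including the output layer.

ii. *Second moments only*: $\mathscr C^{(L)}_\infty$ is replaced by the smaller $\mathscr C^{(L)}_2$, for all activations allowed in (1).

iii. *No loss from depth*: $(L-1)^2$ is replaced by a factor that is at most $L-1$, and also at most $2$ when $m\ge2$.

We sample each neuron in proportion to the squared norm of its outgoing weights, as in randomized matrix multiplication (Drineas et al., 2006). We then track the squared error of a whole layer plus a multiple of the squared norm of its estimate. This way of accounting for errors appears in the work of Shamir (2026) on sample complexity, with a more elaborate estimator. Our observation is that for NHLs the plain sample mean suffices, and that a layer-dependent multiple reduces the accounting to an exact identity.

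Sections 2 and 3 recall the two models and write an NHL as a composition of integral maps. Section 4 states the results and describes the random network. Section 5 compares the argument with earlier ones. The proofs are in the appendices and use no result of Chen (2024).

## 2. Background

### 2.1 Basic Notations

We write $[m]=\{1,\dots,m\}$ and fix integers $L\ge2$ and $m\ge1$. The input domain $\mathcal X\subset\mathbb R^d$ is compact. The activation $\sigma:\mathbb R\to\mathbb R$ is $J$-Lipschitz with $\sigma(0)=0$. Hilbert spaces are real, and measures are Borel. For a probability measure $\nu$ on $\mathcal X$, we put $M_\nu=\int\|x\|^2\,\nu(dx)$.

### 2.2 Multi-Layer Neural Network (NN)

An $L$-layer NN of width $m$ has arbitrary weights $z_i\in\mathbb R^d$ and $W^{(l)}_{ij},a_j\in\mathbb R$, where $i,j\in[m]$ and $l\in[L-2]$. It computes

$$
h^{(1)}_i(x)=z_i^\top x,\qquad
h^{(l+1)}_i(x)=\frac1m\sum_{j=1}^m W^{(l)}_{ij}\,\sigma\big(h^{(l)}_j(x)\big),\qquad
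f_m(x)=\frac1m\sum_{j=1}^m a_j\,\sigma\big(h^{(L-1)}_j(x)\big). \tag{2}
$$

### 2.3 Reproducing Kernel Hilbert Space (RKHS)

We use only the defining properties of the RKHS $\mathcal H$ of a positive semi-definite kernel $\kappa$ (Aronszajn, 1950). The functions $\kappa(x,\cdot)$ span a dense subspace of $\mathcal H$, and $g(x)=\langle g,\kappa(x,\cdot)\rangle_{\mathcal H}$ for all $g\in\mathcal H$ and $x\in\mathcal X$.

## 3. Neural Hilbert Ladder (NHL)

Let $\mathcal H^{(1)}$ be the space of linear functions $x\mapsto z^\top x$, with norm $\|z\|$.

**Definition 1** (Chen, 2024). An *$L$-level NHL* consists of spaces $\mathcal H^{(1)},\dots,\mathcal H^{(L)}$ and probability measures $\mu^{(l)}$ on $\mathcal H^{(l)}$, $l\in[L-1]$, such that $\mathcal H^{(l+1)}$ is the RKHS on $\mathcal X$ of

$$
\kappa^{(l)}(x,x')=\int\sigma(h(x))\,\sigma(h(x'))\,\mu^{(l)}(dh).
$$

### 3.1 Complexity Measures and Function Spaces

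For $p\in[2,\infty]$, let $\|\mu^{(l)}\|_p$ be the $L^p(\mu^{(l)})$ norm of $h\mapsto\|h\|_{\mathcal H^{(l)}}$. With its nested infima merged into one, Chen's complexity measure is

$$
\mathscr C^{(L)}_p(f)=\inf\ \|f\|_{\mathcal H^{(L)}}\prod_{l=1}^{L-1}\|\mu^{(l)}\|_p .
$$

The infimum runs over the NHLs for which $f\in\mathcal H^{(L)}$ and all the factors are finite. The space $\mathcal F^{(L)}_p$ consists of the functions for which such an NHL exists. Since the $\mu^{(l)}$ are probability measures, $\mathscr C^{(L)}_2\le\mathscr C^{(L)}_\infty$ and $\mathcal F^{(L)}_\infty\subseteq\mathcal F^{(L)}_2$.

### 3.2 Alternative Form via Integral Maps

Fix an NHL with finite second moments and a function $f\in\mathcal H^{(L)}$. To treat the output like any other layer, set

$$
\mu^{(L)}=\delta_f,\qquad b_l=\|\mu^{(l)}\|_2\quad(l\in[L]),\qquad B=b_1\cdots b_L .
$$

Thus $\mathscr C^{(L)}_2(f)$ is the infimum of $B$ over all such NHLs.

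We collect the pre-activations of level $l$ at an input $x$ into one vector $u^x_l\in L^2(\mu^{(l)})$, defined by $u_l^x(h)=h(x)$. At the top level, $L^2(\mu^{(L)})=\mathbb R$ and $u^x_L=f(x)$. The next lemma says that these vectors are computed by an infinitely wide NN.

**Lemma 2.** *For each $l\in[L-1]$, there is a measurable function $w_l:\mathcal H^{(l+1)}\times\mathcal H^{(l)}\to\mathbb R$, of norm $b_{l+1}$ in $L^2(\mu^{(l+1)}\otimes\mu^{(l)})$, such that the map*

$$
T_l:L^2(\mu^{(l)})\to L^2(\mu^{(l+1)}),\qquad T_l(v)=\int w_l(\cdot,h)\,\sigma(v(h))\,\mu^{(l)}(dh),
$$

*satisfies, for all $x$, $v$ and $v'$,*

$$
T_l(u^x_l)=u^x_{l+1},\qquad T_l(0)=0,\qquad \|T_l(v)-T_l(v')\|\le Jb_{l+1}\|v-v'\|. \tag{3}
$$

*In particular, $f$ is continuous.*

Appendix A proves this by expanding in an orthonormal basis.

## 4. Realization and Approximation by Neural Networks

### 4.1 NN as NHL

For completeness, we first record the easy direction of the correspondence, which is not used afterwards. For $t\in\mathbb R^m$, write $|t|_p=(\frac1m\sum_i|t_i|^p)^{1/p}$ and $|t|_\infty=\max_i|t_i|$.

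**Proposition 3** (Chen, 2024, Theorem 8). *For $p\in[2,\infty]$, the NN in (2) satisfies*

$$
\mathscr C^{(L)}_p(f_m)\le |a|_2\cdot\big|(\|z_i\|)_{i}\big|_p\cdot\prod_{l=1}^{L-2}\big|(|W^{(l)}_{i,\cdot}|_2)_{i}\big|_p .
$$

Appendix B.1 gives the argument, which is essentially Chen's.

### 4.2 Approximating an NHL by an NN

Our main result concerns the opposite direction. Put

$$
\Lambda=\frac1m+\frac1{m^2}+\dots+\frac1{m^{L-1}}.
$$

**Theorem 4.** *For every probability measure $\nu$ on $\mathcal X$ and every $f\in\mathcal F^{(L)}_2$, there is an $L$-layer NN $f_m$ of width $m$ such that*

$$
\|f_m-f\|^2_{L^2(\nu)}\le\Lambda\,J^{2L-2}M_\nu\,\mathscr C^{(L)}_2(f)^2 .
$$

Since $\Lambda\le(L-1)/m$ and $\mathscr C^{(L)}_2\le\mathscr C^{(L)}_\infty$, this implies (1) for all $L\ge2$ and $m\ge1$. Moreover, $\Lambda<1/(m-1)$ when $m\ge2$. This gives properties (ii) and (iii). For example, if $J$, $M_\nu$ and $\mathscr C^{(L)}_2(f)$ are at most $1$, then width $1+\lceil1/\epsilon\rceil$ suffices for squared error $\epsilon$ at any depth.

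The approximating NN is found by sampling. Fix an NHL as in Section 3.2, with $f\ne0$. Every $b_l$ is then positive, because $\mu^{(l)}=\delta_0$ would make all higher levels trivial. For $l\in[L-1]$, the function

$$
\rho_l(h)=\frac1{b_{l+1}^2}\int w_l(g,h)^2\,\mu^{(l+1)}(dg) \tag{4}
$$

is a probability density with respect to $\mu^{(l)}$. Draw $H^{(l)}_1,\dots,H^{(l)}_m$ from $\rho_l\,\mu^{(l)}$, independently within and across levels. Almost surely, $0<\rho_l(H^{(l)}_j)<\infty$. Let $F_m$ be the NN with

$$
h^{(1)}_i=H^{(1)}_i,\qquad
W^{(l)}_{ij}=\frac{w_l(H^{(l+1)}_i,H^{(l)}_j)}{\rho_l(H^{(l)}_j)},\qquad
a_j=\frac{w_{L-1}(f,H^{(L-1)}_j)}{\rho_{L-1}(H^{(L-1)}_j)} . \tag{5}
$$

This random NN does not depend on $\nu$, and its error can be bounded at each input.

**Proposition 5.** *For every $x\in\mathcal X$,*

$$
\mathbb E\,|F_m(x)-f(x)|^2+m^{1-L}f(x)^2\le\Lambda\,J^{2L-2}B^2\|x\|^2 .
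$$

Appendix B.2 proves the proposition, and Appendix B.3 deduces Theorem 4 by integrating in $x$. The term $m^{1-L}f(x)^2$ is kept so that we need not assume that the infimum defining $\mathscr C^{(L)}_2(f)$ is attained.

The idea is that, given the lower layers, each layer is a sample mean in a Hilbert space. Its variance is added both to its squared error and to its squared norm. If we weight these two quantities by $1$ and $\lambda$, the cost is covered by giving weight $(1+\lambda)/m$ to the squared norm one layer below. Starting from $\lambda=0$ at the output and descending $L-1$ layers produces $\Lambda$.

## 5. Related Works

**The original proof.** The only earlier proof of (1) that we know is Chen's. It samples from $\mu^{(l)}$ itself and bounds the error of each neuron conditionally on the function sampled for it. This error splits into two correlated terms. The first is handled by nested conditioning and the Cauchy–Schwarz inequality. The second needs an almost sure bound on the activations, which comes from a separate regularity theorem and forces $p=\infty$. The terms are recombined by a weighted Young inequality, which produces $(L-1)^2$, and the estimates are then repeated for the output layer.

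Here, the new error of a layer has conditional mean zero, so there is no cross term to estimate. The density (4) cancels the weights from the second moment, so no bound on individual activations is needed.

**Layer-wise compression.** The closest argument to ours is that of Shamir (2026), who compresses finite NNs in order to bound their sample complexity. He already estimates each layer without bias and pays for the variance with the decrease of the squared norm, using a potential of the form in (8) below. He treats the harder setting in which the scale of a layer is its operator norm. For this, he combines column sampling with a splitting of the singular directions, leverage-score regression and a matrix Chernoff bound. The resulting widths involve an unspecified universal constant and a logarithm of the depth. At the Frobenius scale relevant to NHLs, Lemma 6 replaces these extra steps and gives the explicit constant needed for (1). We do not recover his operator-norm results.

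**Sampling methods.** For $L=2$, our proof is Maurey's argument (Pisier, 1981; Barron, 1993) with importance sampling. The density (4) is the continuous version of length-squared sampling (Frieze et al., 2004; Drineas et al., 2006). Barron and Klusowski (2018) and Theisen et al. (2019) sample paths in deep ReLU networks and obtain squared errors quadratic in the depth, under different complexity measures. Suzuki (2017) samples neurons layer by layer, with widths governed by the degrees of freedom of the layer kernels.

**Integral forms of deep NNs.** Networks with square-integrable weight functions were studied by E and Wojtowytsch (2020), among others. Lemma 2 is a version of Chen's representation of an NHL by coupled random fields. It rests on the standard isometry from an RKHS into its feature space (Saitoh, 1997).

## 6. Conclusions

The approximation theorem for NHLs follows from the variance of a sample mean, once neurons are sampled according to their outgoing weights and errors are measured one layer at a time. The same computation extends the theorem to $p=2$ and removes the polynomial loss in depth.

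Depth still enters through $J^{2L-2}$ and through the complexity measure, and we do not claim that $\Lambda$ is optimal. Chen's separate results on generalization, depth separation and training dynamics are outside the scope of this work.

## Appendix A. Supplementary Materials for Section 3

### A.1 Proof of Lemma 2

By the definition of $\kappa^{(l)}$, the assignment $\kappa^{(l)}(x,\cdot)\mapsto\sigma\circ u^x_l$ preserves inner products. It therefore extends to a linear isometry $U:\mathcal H^{(l+1)}\to L^2(\mu^{(l)})$. If $\mathcal H^{(l)}$ is separable, then so is $L^2(\mu^{(l)})$, and hence so is $\mathcal H^{(l+1)}$. By induction, all levels are separable.

Take an orthonormal basis $(e_k)$ of $\mathcal H^{(l+1)}$ and set

$$
w_l(g,h)=\sum_k\langle g,e_k\rangle\,(Ue_k)(h).
$$

The terms are orthogonal in $L^2(\mu^{(l+1)}\otimes\mu^{(l)})$, and their squared norms add up to $\int\|g\|^2\mu^{(l+1)}(dg)=b_{l+1}^2$. The series thus converges in that space to a function of norm $b_{l+1}$. We fix a real-valued measurable version of it.

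Since $\langle Ue_k,\sigma\circ u_l^x\rangle=\langle e_k,\kappa^{(l)}(x,\cdot)\rangle=e_k(x)$, integrating term by term gives

$$
T_l(u^x_l)(g)=\sum_k\langle g,e_k\rangle\,e_k(x)=g(x)\qquad\text{for $\mu^{(l+1)}$-almost every }g.
$$

This is the first claim in (3). The second holds because $\sigma(0)=0$. The third follows from the Cauchy–Schwarz inequality and the Lipschitz bound on $\sigma$. Finally, $x\mapsto u^x_1$ is $b_1$-Lipschitz, so $f(x)=T_{L-1}\circ\dots\circ T_1(u_1^x)$ is continuous. ∎

## Appendix B. Supplementary Materials for Section 4

### B.1 Proof of Proposition 3

Suppose that $h^{(l)}_1,\dots,h^{(l)}_m$ lie in $\mathcal H^{(l)}$, as they do for $l=1$, and let $\mu^{(l)}$ be their empirical measure. The assignment $\kappa^{(l)}(x,\cdot)\mapsto(\sigma(h^{(l)}_j(x)))_j$ extends to a linear isometry $U:\mathcal H^{(l+1)}\to(\mathbb R^m,|\cdot|_2)$. By the reproducing property, its adjoint satisfies

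$$
(U^*t)(x)=\frac1m\sum_{j=1}^m t_j\,\sigma\big(h^{(l)}_j(x)\big),\qquad \|U^*t\|_{\mathcal H^{(l+1)}}\le|t|_2 .
$$

For $l\le L-2$, taking $t=W^{(l)}_{i,\cdot}$ shows that $h^{(l+1)}_i\in\mathcal H^{(l+1)}$, with norm at most $|W^{(l)}_{i,\cdot}|_2$. For $l=L-1$, taking $t=a$ gives $\|f_m\|_{\mathcal H^{(L)}}\le|a|_2$. Substituting these bounds in the definition of $\mathscr C^{(L)}_p$ proves the claim. ∎

### B.2 Proof of Proposition 5

We use the following identity, verified in Appendix B.2.1.

**Lemma 6.** *Let $\bar Y$ be the average of $m$ independent copies of a square-integrable random vector $Y$ in a separable Hilbert space, and let $y=\mathbb EY$. For any fixed vector $u$ and any $\lambda\ge0$, with $\lambda'=(1+\lambda)/m$,*

$$
\mathbb E\big[\|u-\bar Y\|^2+\lambda\|\bar Y\|^2\big]+(\lambda'-\lambda)\|y\|^2=\|u-y\|^2+\lambda'\,\mathbb E\|Y\|^2 .
$$

**Each layer is a sample mean.** Fix $x$ and write $u_l=u^x_l$. Define random functions $V_l$ on $\mathcal H^{(l)}$ by $V_1=u_1$ and

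$$
V_{l+1}(g)=\frac1m\sum_{j=1}^m\frac{w_l(g,H^{(l)}_j)}{\rho_l(H^{(l)}_j)}\,\sigma\big(V_l(H^{(l)}_j)\big). \tag{6}
$$

Comparing with (2) and (5) gives $h^{(l)}_i(x)=V_l(H^{(l)}_i)$ by induction, and then $F_m(x)=V_L(f)$. Each $V_l$ lies in $L^2(\mu^{(l)})$ almost surely and depends only on the samples from levels below $l$.

Condition on those samples. Then $V_{l+1}$ is the average of $m$ independent copies of

$$
Y=\frac{w_l(\cdot,H)}{\rho_l(H)}\,\sigma(V_l(H))\in L^2(\mu^{(l+1)}),\qquad H\sim\rho_l\,\mu^{(l)} .
$$

By (4), $\|w_l(\cdot,h)\|^2=b_{l+1}^2\rho_l(h)$. In particular, $w_l(\cdot,h)$ is the zero vector wherever $\rho_l(h)=0$. Hence, conditionally,

$$
\mathbb EY=T_l(V_l),\qquad
\mathbb E\|Y\|^2=b_{l+1}^2\int_{\{\rho_l>0\}}\sigma(V_l(h))^2\,\mu^{(l)}(dh)\le J^2b_{l+1}^2\|V_l\|^2 . \tag{7}
$$

**The one-layer inequality.** Let $\lambda_l=\sum_{k=1}^{L-l}m^{-k}$. Then $\lambda_1=\Lambda$, $\lambda_L=0$, and $\lambda_l=(1+\lambda_{l+1})/m=\lambda_{l+1}+m^{l-L}$ for $l<L$. Define

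$$
\Phi_l=\mathbb E\big[\|u_l-V_l\|^2+\lambda_l\|V_l\|^2\big]. \tag{8}
$$

Apply Lemma 6 conditionally, with $u=u_{l+1}=T_l(u_l)$ and $\lambda=\lambda_{l+1}$. Bound the two terms on its right-hand side by (3) and (7), respectively. Taking expectations gives

$$
\Phi_{l+1}+m^{l-L}\,\mathbb E\|T_l(V_l)\|^2\le J^2b_{l+1}^2\,\Phi_l,\qquad l\in[L-1]. \tag{9}
$$

**Iteration.** Put $\Psi_l=\Phi_l+m^{1-L}\|u_l\|^2$. Since $T_1(V_1)=u_2$, the case $l=1$ of (9) reads $\Psi_2\le J^2b_2^2\Phi_1$. For $2\le l<L$, combining (9) with the bound $\|u_{l+1}\|\le Jb_{l+1}\|u_l\|$ from (3) gives $\Psi_{l+1}\le J^2b_{l+1}^2\Psi_l$. Finally, $\Phi_1=\Lambda\|u_1\|^2\le\Lambda b_1^2\|x\|^2$. Therefore

$$
\mathbb E\,|F_m(x)-f(x)|^2+m^{1-L}f(x)^2=\Psi_L\le\Lambda\,J^{2L-2}B^2\|x\|^2 .\qquad ∎
$$

#### B.2.1 Proof of Lemma 6

By independence, $s:=\mathbb E\|\bar Y-y\|^2=(\mathbb E\|Y\|^2-\|y\|^2)/m$. Since $\mathbb E\bar Y=y$,

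$$
\mathbb E\big[\|u-\bar Y\|^2+\lambda\|\bar Y\|^2\big]=\|u-y\|^2+\lambda\|y\|^2+(1+\lambda)s .
$$

Substituting $(1+\lambda)s=\lambda'(\mathbb E\|Y\|^2-\|y\|^2)$ gives the identity. ∎

### B.3 Proof of Theorem 4

By Lemma 2, $f$ is continuous. If $\|f\|_{L^2(\nu)}=0$, take the NN whose weights are all zero. Otherwise, choose an NHL for which $B$ is so close to its infimum $\mathscr C^{(L)}_2(f)$ that

$$
\Lambda J^{2L-2}M_\nu B^2\le\Lambda J^{2L-2}M_\nu\,\mathscr C^{(L)}_2(f)^2+m^{1-L}\|f\|^2_{L^2(\nu)} .
$$

Integrating Proposition 5 against $\nu$ and using Tonelli's theorem, we obtain

$$
\mathbb E\,\|F_m-f\|^2_{L^2(\nu)}\le\Lambda\,J^{2L-2}M_\nu\,\mathscr C^{(L)}_2(f)^2 .
$$

Some realization of $F_m$ has squared error at most this expectation, and it is the required NN. ∎
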